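# Minimax limits of boundary detection and density estimation under heteroskedastic noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately the boundary of a manifold, its normal direction and the sampling density can be recovered from $n$ noisy points in $\mathbb R^m$, $m\le n$. The noise is centered and sub-Gaussian with parameter $\sigma$. Its law is unknown, may depend on the position, and may have a tangential part. The manifold has dimension $d\ge2$ and spans an unknown subspace of bounded dimension in a nondegenerate way, and the density is bounded below. We (a) construct different domains and densities whose noisy samples have exactly the same law, (b) prove minimax lower bounds for the three problems, and (c) attain them, logarithms included, with one minimum distance estimator that does not know $\sigma$. For $\mathcal C^3$ manifolds and densities, the setting of Kohli, He, Holtz, Cloninger and Mishne, the errors that remain with unlimited data are of exact order $\sigma^{3/2}$ for the boundary, $\sigma$ for its direction and $\sigma^{6/5}$ for the density.

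**Keywords.** Manifold with boundary, heteroskedastic noise, boundary detection, density estimation, minimax rate.

## 1. Introduction

A boundary shows up in a point cloud as a jump of the density. Noise blurs the jump, and noise whose law varies over the manifold also distorts the density next to it. We ask how much information about the boundary and the density survives.

Boundary estimators have been built from Gaussian kernels [4], cutoff kernels [7] and other local scores [12]. Kohli, He, Holtz, Cloninger and Mishne [13] treat heteroskedastic noise in high dimension. Following Landa and Cheng [15], they use the doubly stochastic Gaussian kernel to define a boundary direction estimator and a density estimator. Their stated errors are of first order in the bandwidth, plus a term of order $\max\{\sqrt{\log n/n},1/\sqrt{\log m}\}$ with a bandwidth-dependent constant. They give no lower bound.

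The optimal rates we know of concern other noise models. Without noise, the rates for full-dimensional domains are classical [14], and Aamari, Aaron and Levrard [1] obtained $n^{-2/(d+1)}$, up to logarithms, for boundaries of $\mathcal C^2$ manifolds. For closed manifolds with orthogonal noise, the upper bound of [2] contains an additive $\sigma$. Gaussian noise of fixed size leads to logarithmic rates [6, 10], and independent noise of unknown law is studied in [8]. The closest work is that of Hall and Simar [11]. In dimensions one and two, under conditions on a common unknown error law, they locate a boundary with bias $\mathcal O(\sigma^2)$ or smaller. We show that this is impossible for position-dependent noise, although accuracy $o(\sigma)$ remains possible.

Consider a $\mathcal C^k$ manifold with boundary and a positive $\mathcal C^\beta$ density, where $d,k\ge2$ and $0<\beta\le k$. Put $s=\min\{k,\beta+1\}$, $\lambda=\log n/n$, and

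$$
\delta_*(\sigma)=\lambda^{\frac{k}{k+d-1}}+(\sigma^2\lambda)^{\frac{k}{3k+d-1}}+\sigma^{\frac{2s}{s+1}},\qquad
h_*(\sigma)=\lambda^{\frac1{2\beta+d}}+\sigma^{\frac2{\beta+2}} .\tag{1}
$$

First, Theorem 3.1 gives two flat domains whose boundaries are at distance of order $\sigma^{2s/(s+1)}$ and whose noisy samples have identical laws. A second pair has densities that differ by order $\sigma^{2\beta/(\beta+2)}$. No statistic of the sample can separate either pair.

Second, Theorem 3.2 bounds the minimax errors for the boundary, its direction and the density from below by constant multiples of

$$
\delta_*+\sigma\sqrt{m/n},\qquad \delta_*^{(k-1)/k}+\sigma\sqrt{m/n},\qquad h_*^\beta .\tag{2}
$$

The exponent $k/(3k+d-1)$ has the following origin. Moving the boundary by $\delta\ll\sigma$ adds or removes a thin sliver of mass. A common noise law spreads the sliver over a depth $\sigma$. Position-dependent noise can spread it over the much larger depth $\sigma^2/\delta$ without moving any point by more than $\sigma$.

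Finally, Theorem 4.1 attains all three bounds in (2), under the assumptions of Section 2, for every $\sigma\in[0,1]$ and $m\le n$. The estimator compares averages over curved boxes of depth about $\max\{\delta,\sigma^2/\delta\}$. It serves to show that the lower bounds are sharp, and we make no claim about its running time.

Section 2 fixes the model. Sections 3 and 4 contain the lower and upper bounds, and Section 5 lists what is left open. All proofs are in Appendix A.

## 2. Setup and Preliminaries

Fix integers $d,k\ge2$, a real $\beta\in(0,k]$, and a constant $L$ that is large enough in terms of these. Unless indicated, constants depend only on $d,k,\beta,L$. Throughout, $d\le m\le n$, $0\le\sigma\le1$, and $n$ exceeds a constant. The $\mathcal C^\beta$ norm controls the derivatives up to order $\lceil\beta\rceil-1$ and the Hölder seminorm of exponent $\beta-\lceil\beta\rceil+1$ of the last one. We write $\mu f=\int f\,d\mu$.

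Points of $\mathbb R^D$, $D\ge d$, are written $(v,z)=(u,t,z)\in\mathbb R^{d-1}\times\mathbb R\times\mathbb R^{D-d}$, and $\mathbb H=\{t\ge0,\ z=0\}$. A *chart* is a $\mathcal C^k$ diffeomorphism $\Phi$ of $\mathbb R^D$ such that the derivatives of $\Phi$ and $\Phi^{-1}$ of orders $1,\dots,k$ are bounded by $L$.

We observe $\widetilde x_i=x_i+\varepsilon_i\in\mathbb R^m$, $1\le i\le n$, under the following assumptions.

- **(B1)** $\mathcal M$ is a compact subset of the unit ball of a linear subspace $\mathcal S\cong\mathbb R^D$, with $D\le L$. Each $x\in\mathcal M$ has a chart $\Phi$ such that $\mathcal M$ and $\Phi^{-1}(\mathbb H)$ coincide in $B(x,1/L)$.
- **(B2)** $q:\mathcal S\to[1/L,L]$ has $\mathcal C^\beta$ norm at most $L$, and $\mu=q\,dV$ is a probability measure on $\mathcal M$.
- **(B3)** Either $\mathcal S=\mathbb R^m$, or $\int\langle e,x\rangle^2d\mu(x)\ge1/L$ for all unit vectors $e\in\mathcal S$.
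- **(B4)** The pairs $(x_i,\varepsilon_i)$ are i.i.d., $x_i\sim\mu$, and $\mathbb E[e^{\langle y,\varepsilon_i\rangle}\mid x_i]\le e^{\sigma^2\|y\|^2/2}$ for all $y\in\mathbb R^m$.

A fixed $\mathcal C^k$ manifold in the unit ball with a positive $\mathcal C^\beta$ density, placed in $\mathbb R^m$ by a linear isometry, satisfies (B1)–(B3) with $L$ independent of $m$. The synthetic data of [13] are embedded in this way. Assumption (B4) implies $\mathbb E[\varepsilon_i\mid x_i]=0$. By Hoeffding's lemma, it holds for any conditionally centered noise bounded by $\sigma$.

Let $\eta_x\in T_x\mathcal M$ be the outward unit normal at $x\in\partial\mathcal M$, and let $\mathcal N=\{(x,\eta_x):x\in\partial\mathcal M\}\subset\mathbb R^{2m}$. Let $d_H$ be the Hausdorff distance truncated at $1$. It equals $1$ when exactly one of the sets is empty, so closed manifolds are allowed. The minimax risks are

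$$
R_\partial=\inf\sup\mathbb E\,d_H(\widehat{\mathcal B},\partial\mathcal M),\qquad
R_\eta=\inf\sup\mathbb E\,d_H(\widehat{\mathcal N},\mathcal N),\qquad
R_q=\inf\sup\mathbb E\sup_{x\in\mathcal M}|\widehat q(x)-q(x)| .
$$

The infima run over all estimators, and the outer suprema over (B1)–(B4).

**Remark 2.1.** The density theorem of [13] is stated for $k=\beta=3$ and the noise (B4), with $\sigma\le Cm^{-1/4}/\sqrt{\log m}$ and $m\ge n^\gamma$. Its boundary direction theorem further assumes known tangent spaces (A6) and noise orthogonal to them (A7). Our upper bounds need neither assumption. Our lower bounds, apart from the term $\sigma\sqrt{m/n}$, remain valid under (A6), because the examples lie in one known $d$-plane. Their noise is tangential, so we do not claim the noise-dependent lower bounds under (A7).

We use Fano's inequality in the following form (see [17, Chapter 2]).

**Lemma 2.1.** *Let $J\ge16$ instances have targets at mutual distance at least $\Delta$, and let $P_j$ be the law of one observation in instance $j$. If $n\,\mathrm{KL}(P_j\|Q)\le\frac14\log J$ for some law $Q$ and all $j$, then the minimax risk is at least $\Delta/4$.*

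## 3. Characterizing what heteroskedastic noise can hide

Write $Q_a=[-a,a]^d$. Fix $a>0$ and a smooth compact domain $\Omega\subset\mathbb R^d$ such that $\Omega$ coincides with $\{t\ge0\}$ in $Q_a$ and $\Omega\cup Q_a\subset B(0,1/2)$. Put $\kappa=1/(128|\Omega|)$ and $\tau=\sigma/3$.

Let $\Lambda_1$ and $\Lambda_t$ be convolution with the triangular density on $[-\tau,\tau]$ in the variables $u_1$ and $t$, and let $\Lambda=\Lambda_1\Lambda_t$. Let $\Delta_1$ and $\Delta_t$ be the centered second differences of step $\tau$ in the same variables. Finally, let $E=Q_{3a/4}\cap\{t\ge-\tau/4\}$.

Centered noise is a mean-preserving spread. The link between such spreads, second derivatives and Zolotarev's metric [19] is known; see [5]. We need an exact version in which the noise is bounded and which remains valid across the edge of the support.

**Lemma 3.1.** *Let $0<\tau\le a/4$, and let $f$ be a probability density on $\mathbb R^d$ with $f\ge1/(2|\Omega|)$ on $Q_a\cap\{t\ge\tau/4\}$. Let $S$ and $T$ be measurable functions bounded in absolute value by $\kappa\tau^2$, supported in $Q_{a/2}\cap\{t\ge-\tau/4\}$ and $Q_{a/2}\cap\{t\ge\tau\}$ respectively. For $x\sim f$ there is a noise with $\mathbb E[\varepsilon\mid x]=0$ and $\|\varepsilon\|\le\sigma$ such that $x+\varepsilon$ has density*

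$$
\Lambda\big(f-\partial_t^2S-\partial_1^2T\big)+\kappa(\Delta_t+\Delta_1)\mathbf 1_E .\tag{3}
$$

*Derivatives are taken in the sense of distributions. When $S=T=0$, this density is at least $4\kappa$ on $E$.*

The last term of (3) does not depend on $f$, $S$ or $T$. The noise can therefore erase second derivatives of functions of size $\sigma^2$.

**Theorem 3.1.** *For all sufficiently small $\sigma>0$ and each property below, there are two instances of (B1)–(B4) that have the property and give the same law of $\widetilde x_i$. In both instances $\mathcal M$ is a $\mathcal C^\infty$ domain in $\mathbb R^d$ and $\|\varepsilon_i\|\le\sigma$.*

*(I) Both densities are uniform, $d_H(\partial\mathcal M,\partial\mathcal M')\ge c\delta$ and $d_H(\mathcal N,\mathcal N')\ge c\delta^{(k-1)/k}$, where $\delta=\sigma^{2k/(k+1)}$.*

*(II) The same two inequalities hold with $\delta=\sigma^{2s/(s+1)}$.*

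*(III) The domains agree, and $\sup_{\mathcal M}|q-q'|\ge c\sigma^{2\beta/(\beta+2)}$.*

In particular, the doubly stochastic matrix and its scaling factors have the same distribution in the two instances, for every bandwidth and every $n$. Larger perturbations can be diluted by the same construction, which gives the finite-sample bounds.

**Theorem 3.2.** *Under (B1)–(B4), with $m\le n$,*

$$
R_\partial\ge c\big(\delta_*+\sigma\sqrt{m/n}\big),\qquad
R_\eta\ge c\big(\delta_*^{(k-1)/k}+\sigma\sqrt{m/n}\big),\qquad
R_q\ge c\,h_*^\beta .
$$

## 4. Estimation of boundary and sampling density at the minimax rate

We first work in $\mathbb R^D$, $D\le L$, and call a pair $(\mathcal M,q)$ satisfying (B1) and (B2) there a *model*. The estimator is a minimum distance estimator in the sense of Yatracos [18], with the noise level chosen by Lepski's principle [16]. The main task is to find a distance that controls the boundary and is insensitive to the noise.

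### 4.1. Averages over curved boxes

Let $\mathcal F\subset\mathcal C_c^\infty(\mathbb R^D)$ be a finite set of *profiles*, and let $0<r\le\ell\le1$. For $\Psi\in\mathcal F$ and a chart $\Phi$ with $\|\Phi^{-1}(0)\|\le1$, define

$$
f(y)=\Psi(u/\ell,\ t/r,\ z/r),\qquad (u,t,z)=\Phi(y).\tag{4}
$$

For a signed measure $\nu$, put

$$
\|\nu\|_{\ell,r}=\sup_{\Psi,\Phi}\frac{|\nu f|}{\ell^{d-1}r}.
$$

Define $\|\nu\|^{\rm rig}_{\ell,r}$ in the same way, with $\Phi$ restricted to isometries. Let $P_n$ be the empirical measure of the observations.

**Lemma 4.1.** *For each $\mathcal F$ there is a constant $K$ with the following property. Let $\sigma>0$ and $\omega\le1$ satisfy*

$$
\sigma^2\le\omega r^2,\qquad\lambda\le\omega^2\ell^{d-1}r .\tag{5}
$$

*Assume (B4) in $\mathbb R^D$, except that the law of $x_i$ may have any density with values in $[1-\sigma^2,1+\sigma^2]$ with respect to the measure $\mu$ of a model. Then $\|P_n-\mu\|^{\rm rig}_{\ell,r}\le K\omega$ with probability at least $1-n^{-2}$. If also $\ell^k\le\omega r$, the same holds for $\|P_n-\mu\|_{\ell,r}$.*

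### 4.2. Recovering the boundary and the density

The next two lemmas are deterministic. They compare two models $(\mathcal M,q)$ and $(\mathcal M',q')$.

**Lemma 4.2.** *There is a finite $\mathcal F$ such that, for every $K$, the following holds with constants $c_K,C_K>0$. Suppose that $\delta=\ell^k=\omega r$, $r^s\le\delta$ and $\ell,\omega\le c_K$. If $\|\mu-\mu'\|_{\ell,r}\le K\omega$, then*

$$
d_H(\partial\mathcal M,\partial\mathcal M')\le C_K\delta,\qquad d_H(\mathcal N,\mathcal N')\le C_K\delta/\ell .
$$

**Lemma 4.3.** *There is a finite $\mathcal F$ such that, for every $K$, the following holds with constants $c_K,C_K>0$. If $h\le c_K$ and $\|\mu-\mu'\|^{\rm rig}_{h,h}\le Kh^\beta$, then $\sup_{\mathcal M}|q-q'|\le C_Kh^\beta$.*

### 4.3. The estimator

We apply these lemmas to models whose constant $L$ is enlarged by a fixed factor. Let $\mathcal F$ be the union of the sets in Lemmas 4.2 and 4.3, and let $K$ be the constant of Lemma 4.1. Choose a large constant $B$ and then a small constant $\sigma_0$. For $0\le j\le\lceil\log_2n\rceil$, set $\sigma_j=2^{-j}\sigma_0$ and

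$$
\delta_j=B\delta_*(\sigma_j),\quad \ell_j=\delta_j^{1/k},\quad r_j=\max\{B\delta_j,\ \sigma_j^2/\delta_j\},\quad \omega_j=\delta_j/r_j,\quad h_j=h_*(\sigma_j).\tag{6}
$$

For each $D$, fix a sequence of *candidate* models whose measures are dense, in the 1-Wasserstein distance, among the measures of all models. The algorithm splits the sample in two. This changes only constants, and in (6) $n$ denotes the size of the second half.

> **Algorithm 1** (Boundary, direction and density estimator).
>
> 1. If $m\le L$, let $\widehat\Pi=I$. Otherwise, let $\widehat\Pi$ project onto the eigenvectors of the second moment matrix of the first half whose eigenvalues exceed $1/(2L)$. If its rank is not in $[d,L]$, return empty sets and $\widehat q=0$.
> 2. Let $P_n$ be the empirical measure of the points $\widehat\Pi\widetilde x_i$ of the second half.
> 3. Say that a candidate $(\mathcal M',q')$ in the range of $\widehat\Pi$ *passes level $j$* if $\|P_n-\mu'\|_{\ell_j,r_j}\le2K\omega_j$ and $\|P_n-\mu'\|^{\rm rig}_{h_j,h_j}\le2Kh_j^\beta$.
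> 4. Among the candidates that pass the longest initial run of levels $0,1,\dots$, take the first. Return $\widehat{\mathcal B}=\partial\mathcal M'$, $\widehat{\mathcal N}=\mathcal N'$ and $\widehat q=q'\circ\widehat\Pi$.

**Theorem 4.1.** *Under (B1)–(B4), with $m\le n$,*

$$
R_\partial\asymp\delta_*+\sigma\sqrt{m/n},\qquad R_\eta\asymp\delta_*^{(k-1)/k}+\sigma\sqrt{m/n},\qquad R_q\asymp h_*^\beta .
$$

*Algorithm 1 attains the three rates simultaneously. It uses $d,k,\beta,L$, but not $\sigma$, $\mathcal S$ or the tangent spaces.*

The smoothness assumed in [13] gives the following special case.

**Corollary 4.1.** *If in addition $k=\beta=3$, then*

$$
\begin{aligned}
R_\partial&\asymp\Big(\frac{\log n}n\Big)^{\frac3{d+2}}+\Big(\frac{\sigma^2\log n}n\Big)^{\frac3{d+8}}+\sigma^{3/2}+\sigma\sqrt{\frac mn},\\
R_\eta&\asymp\Big(\frac{\log n}n\Big)^{\frac2{d+2}}+\Big(\frac{\sigma^2\log n}n\Big)^{\frac2{d+8}}+\sigma,\\
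R_q&\asymp\Big(\frac{\log n}n\Big)^{\frac3{d+6}}+\sigma^{6/5}.
\end{aligned}
$$

At the noise level $\sigma\asymp m^{-1/4}/\sqrt{\log m}$ allowed in [13], the terms $\sigma^{3/2}$, $\sigma$ and $\sigma^{6/5}$ become $m^{-3/8}$, $m^{-1/4}$ and $m^{-3/10}$, up to logarithms. The lower bound for $R_q$ is proved on a known flat domain. Hence ignorance of the boundary and its mean curvature, which [13] identifies as an obstacle to higher accuracy, costs nothing in the minimax rate for the density.

**Remark 4.1.** The estimates in [13] are attached to sample points, whereas our losses concern $\partial\mathcal M$ and $q$ themselves. With high probability, $\|\widehat\Pi\varepsilon_i\|\le C\sigma\sqrt{\log n}$ for all $i$ in the second half. Thus $\widehat q(\widetilde x_i)$ estimates $q(x_i)$ with an additional error $\mathcal O((\sigma\sqrt{\log n})^{\min\{\beta,1\}})$. Exchanging the halves covers the other points.

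## 5. Conclusion

Under (B1)–(B4) and $m\le n$, we have found the minimax rates for the boundary, its direction and the sampling density. Centering alone allows the boundary to be located below the noise level once the sample is large. Dependence of the noise on position sets a limit that no sample size removes.

We have not determined the rates under the orthogonality assumption (A7) or for $m>n$. We also do not know whether an estimator as simple as those built from the doubly stochastic kernel can attain (2).

## Appendix A. Proofs

**Proof of Lemma 3.1.** First add to $x$ independent triangular variables in the directions $u_1$ and $t$. The resulting point $y$ has density $\Lambda f$. A triangular variable exceeds $\tau/2$ with probability $1/8$, so $\Lambda f\ge1/(16|\Omega|)=8\kappa$ on $E$. Put

$$
A_t=\kappa\mathbf 1_E-\tau^{-2}\Lambda_1S,\qquad A_1=\kappa\mathbf 1_E-\tau^{-2}\Lambda_tT .
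$$

Both $\Lambda_1S$ and $\Lambda_tT$ are supported in $E$. Hence $0\le A_t,A_1\le2\kappa\mathbf 1_E$ and $2A_t+2A_1\le\Lambda f$.

Now move $y$ by $\pm\tau e_t$ with probability $A_t(y)/\Lambda f(y)$ each, by $\pm\tau e_1$ with probability $A_1(y)/\Lambda f(y)$ each, and otherwise leave it in place. Both steps are centered given the past, and the total displacement is at most $(\sqrt2+1)\tau\le\sigma$. The final density is $\Lambda f+\Delta_tA_t+\Delta_1A_1$.

Differentiating the triangular density twice gives $\Delta_t=\tau^2\Lambda_t\partial_t^2$ and $\Delta_1=\tau^2\Lambda_1\partial_1^2$. This yields (3). The last claim follows from $(\Delta_t+\Delta_1)\mathbf 1_E\ge-4$. ∎

The next two proofs use the following family of domains. Fix $w\in\mathcal C_c^\infty((-1,1)^{d-1})$ with $\|\partial_1^2w\|_\infty=1$. For small $\delta$, put $\ell=\delta^{1/k}$. Choose $J\ge c\ell^{1-d}$ centers $u^{(j)}$ such that the cubes $u^{(j)}+(-\ell,\ell)^{d-1}$ are disjoint and lie in $[-a/2,a/2]^{d-1}$. Set

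$$
g_j(u)=\delta\,(\partial_1^2w)\big((u-u^{(j)})/\ell\big).
$$

Modify $\Omega$ inside $Q_a$ to obtain

$$
\mathcal M_0=\Big\{t\ge\sum_ig_i\Big\},\qquad\mathcal M_j=\Big\{t\ge\sum_ig_i-2g_j\Big\},\quad1\le j\le J .
$$

All these domains have volume $|\Omega|$. Their boundary graphs have bounded $\mathcal C^k$ norm, and they contain a fixed cube. With uniform densities they therefore satisfy (B1)–(B3).

Any two of the graphs differ by $2\delta$ at some point, and their gradients differ by at least $c\delta/\ell$ at some point. The graphs and their normal fields are $C$-Lipschitz. So, for $i\ne j$,

$$
d_H(\partial\mathcal M_i,\partial\mathcal M_j)\ge c\delta,\qquad d_H(\mathcal N_i,\mathcal N_j)\ge c\delta^{(k-1)/k}.\tag{7}
$$

Fix $\psi\in\mathcal C_c^\infty((1,2))$ with $\int\psi=1$ and $\int t\psi(t)\,dt=0$. Suppose that

$$
4\delta\le\tau\le r\le a/4,\tag{8}
$$

and define $R_j(u,t)=2g_j(u)\psi(t/r)/r$. We have

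$$
\mathbf 1_{\mathcal M_j}-\mathbf 1_{\mathcal M_0}=\mathbf 1\{t\ge-g_j(u)\}-\mathbf 1\{t\ge g_j(u)\}.
$$

For each $u$, this function of $t$ has integral $2g_j(u)$ and first moment zero, and so does $R_j$. Their difference is supported in $[-\delta,2r]$ and has $L^1$ norm at most $C\delta$. Integrating it twice in $t$ gives a function $S_j$, supported in $Q_{a/2}\cap\{t\ge-\delta\}$, with

$$
\mathbf 1_{\mathcal M_j}-\partial_t^2S_j=\mathbf 1_{\mathcal M_0}+R_j,\qquad|S_j|\le C\delta r .\tag{9}
$$

Also,

$$
R_j=\partial_1^2T_j,\qquad T_j=\frac{2\delta\ell^2}{r}\,w\Big(\frac{u-u^{(j)}}\ell\Big)\psi\Big(\frac tr\Big).\tag{10}
$$

By (8), $S_j$ and $T_j$ meet the support conditions of Lemma 3.1. Let $P_0$ be the law (3) for $f=\mathbf 1_{\mathcal M_0}/|\Omega|$ and $S=T=0$.

**Proof of Theorem 3.1.** (I) Take $\delta=c_0\sigma^{2k/(k+1)}$ and $r=\ell$. Then $|S_1|,|T_1|\le C\delta^{(k+1)/k}\le\kappa\tau^2|\Omega|$ for a small constant $c_0$, and (8) holds for small $\sigma$. Apply Lemma 3.1 to $(f,S,T)=(\mathbf 1_{\mathcal M_1},S_1,T_1)/|\Omega|$. By (9) and (10), the observed law is $P_0$. The separation is (7).

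(II) If $s=k$, use (I). Otherwise $s=\beta+1$. Take $\delta=c_0\sigma^{2s/(s+1)}$ and $r=\delta^{1/s}\le\ell$. As before, $|S_1|\le\kappa\tau^2|\Omega|$ and (8) holds. The derivatives of $R_1$ of order $i$ are $\mathcal O(r^{\beta-i})$, so its $\mathcal C^\beta$ norm is bounded. It has integral zero and is supported in $\mathcal M_1$. Thus $q'=(1-R_1)/|\Omega|$ is an admissible density on $\mathcal M_1$, and $q'\ge1/(2|\Omega|)$ for small $\sigma$. Apply Lemma 3.1 with $f=q'\mathbf 1_{\mathcal M_1}$, $S=S_1/|\Omega|$ and $T=0$. By (9), the observed law is again $P_0$.

(III) Fix a nonzero $\chi\in\mathcal C_c^\infty((0,1)^d)$. Put $h=\sigma^{2/(\beta+2)}$ and $S=c_0h^{\beta+2}\chi(v/h)$, so that $|S|\le\kappa\tau^2$. On $\Omega$, take $q=1/|\Omega|$ and $q'=q+\partial_t^2S$. Both are admissible, and their supremum distance is at least $ch^\beta$. Lemma 3.1 gives the same law for $(q\mathbf 1_\Omega,0,0)$ and $(q'\mathbf 1_\Omega,S,0)$. ∎

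**Proof of Theorem 3.2.** Call the three terms of $\delta_*$ in (1) $b_1,b_2,b_3$. It suffices to bound each risk by the largest term in its rate.

*Terms independent of $n$.* For small $\sigma$, these follow from Theorem 3.1 and the triangle inequality. They extend to $\sigma\le1$ because the risks are nondecreasing in $\sigma$.

*The term $b_1$.* Take no noise and $\delta=c_0b_1$. Use the uniform laws on the domains $\Omega_j\subset\Omega$ given inside $Q_a$ by $t\ge g_j^2/\delta$. They are separated as in (7). Their divergence from the uniform law on $\Omega$ is

$$
\log(|\Omega|/|\Omega_j|)\le C\delta\ell^{d-1}\le Cc_0\lambda .
$$

Since $\log J\ge c\log n$ uniformly in $c_0\le1$, Lemma 2.1 applies for small $c_0$.

*The term $b_2$.* We may assume $b_2\ge\max\{b_1,b_3\}$. The identity $b_2^{3k+d-1}=\sigma^{2k}b_1^{k+d-1}$ then gives $b_2\le\sigma$. The inequality $b_3\le b_2$ shows that $\sigma$ and $\sigma^2/b_2$ tend to zero as $n\to\infty$.

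Take $\delta=c_0b_2$ and $r=c_1\sigma^2/\delta$. Choose $c_1$ so that $|S_j|\le\kappa\tau^2|\Omega|$, and then choose $c_0$ small. Condition (8) holds for large $n$. Let $P_j$ be the law (3) for $(\mathbf 1_{\mathcal M_j},S_j,0)/|\Omega|$. By (9), the densities of $P_j$ and $P_0$ differ by $\Lambda R_j/|\Omega|$. This function is supported in $E$, where $P_0$ has density at least $4\kappa$. Hence

$$
\mathrm{KL}(P_j\|P_0)\le\chi^2(P_j\|P_0)\le C\|R_j\|_2^2\le\frac{C\delta^2\ell^{d-1}}r=\frac{C\delta^{(3k+d-1)/k}}{c_1\sigma^2}\le\frac{Cc_0^3}{c_1}\lambda .
$$

Again $\log J\ge c\log n$. Lemma 2.1 and (7) give $R_\partial\ge cb_2$ and $R_\eta\ge cb_2^{(k-1)/k}$.

*The term $\sigma\sqrt{m/n}$.* For bounded $m$ it is $\mathcal O(b_2)$, so let $m$ be large and $\sigma>0$. Choose $e^{cm}$ unit vectors $\xi\perp\mathbb R^d$ at mutual distance at least $1/2$, and put $\theta=c_0\sigma\sqrt{m/n}$. Let $U_\xi:\mathbb R^d\to\mathbb R^m$ be the linear isometry that fixes the $u$-coordinates and sends $e_t$ to $\sqrt{1-\theta^2}\,e_t+\theta\xi$.

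Use the uniform law on $U_\xi\Omega$ with noise $N(0,\sigma^2I)$. By convexity, its divergence from the corresponding law for $\Omega$ is at most $\theta^2/\sigma^2=c_0^2m/n$. The image under $U_\xi$ of a point of $\partial\Omega$ with $t\ge a$ is at distance at least $c\theta$ from every other plane $U_{\xi'}\mathbb R^d$. Lemma 2.1 gives $R_\partial,R_\eta\ge c\theta$.

*The sampling term for $q$.* Take no noise and $h=c_0\lambda^{1/(2\beta+d)}$. Add to the uniform density on $\Omega$ one of $ch^{-d}$ translates of $h^\beta(\partial_t\chi)(v/h)$ with disjoint supports in $\Omega$. The separation is at least $ch^\beta$ and the divergence from the uniform law is at most $Ch^{2\beta+d}$. Apply Lemma 2.1. ∎

In the remaining proofs, $N=\ell^{d-1}r$.

**Proof of Lemma 4.1.** By (B1) and (B2), every ball of radius $\rho$ has $\mu$-measure at most $C\rho^d$. Since $D$ is bounded, (B4) gives $\Pr(\|\varepsilon\|\ge y\sigma\mid x)\le Ce^{-cy^2}$. By (5), $\sigma\le r$.

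Let $A$ be a ball of radius $r$. If $\mathrm{dist}(x,A)\ge jr$, the segment $[x,\widetilde x]$ can meet $A$ only when $\|\varepsilon\|\ge j\sigma$. Summing over shells around $A$,

$$
\mathbb E\Big[\Big(1+\frac{\|\varepsilon\|^2}{\sigma^2}\Big)\mathbf 1\{[x,\widetilde x]\cap A\ne\emptyset\}\Big]\le C\sum_{j\ge0}(j+2)^dr^de^{-cj^2}\le Cr^d .\tag{11}
$$

Call $\Phi^{-1}\{\|u\|\le C\ell,\ |t|\le Cr,\ \|z\|\le Cr\}$ a *box* of $\Phi$. A box is covered by $C(\ell/r)^{d-1}$ balls of radius $r$. So (11) holds for a box with right side $CN$.

*Bias.* A function (4) is bounded by $C$, is supported in a box, and has Hessian bounded by $C/r^2$. The linear term in the Taylor expansion of $f(x+\varepsilon)$ has mean zero. Hence (11) gives

$$
|\mathbb Ef(\widetilde x)-\mathbb Ef(x)|\le C\sigma^2r^{-2}N\le C\omega N .
$$

Also $|\mathbb Ef(x)-\mu f|\le C\sigma^2N\le C\omega N$.

*Fluctuations.* Group the charts by rounding the Taylor coefficients of $\Phi^{-1}$ at $0$, of orders below $k$, to multiples of $\omega r$. By (5), $\omega r\ge1/n$, so there are at most $n^C$ groups. Pick a chart $\Phi_0$ in each.

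For $\Phi$ in the group of $\Phi_0$, we have $\|\Phi^{-1}-\Phi_0^{-1}\|\le C\omega r$ on $B(0,C\ell)$. Indeed, the Taylor remainder vanishes for isometries, and otherwise it is $\mathcal O(\ell^k)=\mathcal O(\omega r)$. Let $f$ and $f_0$ be the functions (4) for $\Phi$ and $\Phi_0$ with the same profile. Charts are Lipschitz, so $\|\Phi-\Phi_0\|\le C\omega r$ on the supports of $f$ and $f_0$. Therefore

$$
|f-f_0|\le C\omega\mathbf 1_{A_0},
$$

where $A_0$ is a fixed box of $\Phi_0$.

The variables $f_0(\widetilde x)$ and $\mathbf 1_{A_0}(\widetilde x)$ are bounded and have second moments at most $CN$. By Bernstein's inequality and a union bound, with probability at least $1-n^{-2}$ all their empirical means are within $C(\sqrt{N\lambda}+\lambda)\le C\omega N$ of their expectations. In particular $P_n(A_0)\le CN$. It follows that $|P_nf-\mathbb Ef(\widetilde x)|\le C\omega N$ for every $f$. ∎

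Lemmas 4.2 and 4.3 rest on two elementary facts. Part (a) of the first is a qualitative Remez inequality.

**Lemma A.1.** *Let $F$ be a measurable function on a fixed cube with $|F-P|\le e$, where $P$ is a polynomial of degree less than $k$. The coefficients of $P$ are $\mathcal O(A+e)$ in each of the following cases.*

*(a) $|F|\le A$ on a subset of measure at least $c$.*

*(b) $|\int y^\alpha\varphi Fp\,dy|\le A$ for all $|\alpha|<k$, where $\varphi\ge0$ is a fixed nonzero continuous function supported in the cube, and $c\le p\le C$.*

*Proof.* Let $\|P\|$ be the Euclidean norm of the coefficients. A nonzero polynomial vanishes only on a null set. By compactness, the measure of $\{|P|\le\rho\}$ in the cube therefore tends to zero with $\rho$, uniformly over $\|P\|=1$. This gives (a). For (b), use $c\|P\|^2\le\int\varphi P^2p\le C(A+e)\|P\|$. ∎

**Lemma A.2.** *Let $\mathcal M'$ satisfy (B1), let $\Phi$ be any chart, and let $\mathbb H_0=\{t\ge-t_0,\ z=0\}$ with $t_0\ge0$. Suppose that every point of $\Phi(\mathcal M')$ or $\mathbb H_0$ in $B(0,5\sqrt\ell)$ is within $C_0\ell$ of the other set. If $\ell$ is small in terms of $C_0$, then in $B(0,\sqrt\ell/4)$*

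$$
\Phi(\mathcal M')=\{t\ge g(u),\ z=G(v)\}.
$$

*Here $g$ and $G$ are defined for all $\|u\|,\|v\|\le\sqrt\ell/4$ and have $\mathcal C^k$ norms at most $C$.*

*Proof.* Take $x'\in\mathcal M'$ with $\|\Phi(x')\|\le C_0\ell$, and let $\Phi'$ be its chart. The map $\Theta=\Phi\circ\Phi'^{-1}$ and its inverse have bounded derivatives of orders $1,\dots,k$. In a ball of fixed radius about $0$, we have $\Phi(\mathcal M')=\Theta(\mathbb H)$.

Let $\mathbb H_1$ be the image of $\mathbb H$ under the affine approximation of $\Theta$ at $\Phi'(x')$. At distances $\mathcal O(\sqrt\ell)$, this approximation has error $\mathcal O(\ell)$. After dilation by $\ell^{-1/2}$, the half-planes $\mathbb H_0$ and $\mathbb H_1$ are thus within $\mathcal O(\sqrt\ell)$ of each other in $B(0,4)$. Any subsequential limits as $\ell\to0$ are $d$-planes or half-planes that contain $0$ and coincide in the open ball. Consequently the following hold uniformly.

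- The angle between the planes of $\mathbb H_0$ and $\mathbb H_1$ is $o(1)$.
- If $t_0\le\sqrt\ell$, their inward normals differ by $o(1)$, and the edge of $\mathbb H_1$ meets $B(0,2\sqrt\ell)$.
- If $t_0>\sqrt\ell$, the edge of $\mathbb H_1$ misses $B(0,\sqrt\ell/2)$.

By the first item and the inverse function theorem, $\Theta(\mathbb R^d\times\{0\})$ is a graph $z=G(v)$ of bounded $\mathcal C^k$ norm in a ball of fixed radius. If $t_0\le\sqrt\ell$, the same theorem describes the edge of $\Theta(\mathbb H)$ as $t=g(u)$, with $\Theta(\mathbb H)$ on the side $t\ge g(u)$. If $t_0>\sqrt\ell$, the graph over $\|v\|\le\sqrt\ell/4$ is connected, contains $\Phi(x')$ and misses the edge. In that case take $g=-1$. ∎

Below, $\phi$ denotes a smooth function of any number of variables, with values in $[0,1]$, supported in the cube $\|\cdot\|_\infty\le1$ and equal to $1$ on $\|\cdot\|_\infty\le1/2$. Multi-indices range over $|\alpha|<k$. We write $(\bar v,\bar z)=(\bar u,\bar t,\bar z)=(u/\ell,t/r,z/r)$. In each proof, $\mathcal F$ consists of the profiles named there. They involve constants $C_1,\dots,C_5$ that do not depend on $K$.

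**Proof of Lemma 4.2.** The hypotheses imply $r\le\ell$ and $r^{s-1}\le\omega$.

*Step 1: graph representation.* For $x\in\mathcal M$, translate its chart so that $\Phi(x)=0$. The profile $\phi(\bar v,\bar z)$ has $\mu f\ge cN$. For small $\omega$, it follows that

$$
\mu'f\ge cN/2 .\tag{12}
$$

So $x$ is within $C\ell$ of $\mathcal M'$, and by symmetry $d_H(\mathcal M,\mathcal M')\le C\ell$.

Now fix $x\in\partial\mathcal M$ and apply Lemma A.2 with $t_0=0$. For small $\ell$, its ball contains all supports used below. Put $\bar g(\bar u)=g(u)/r$ and $\bar G(\bar v)=G(v)/r$. On any fixed cube, these differ from their Taylor polynomials of degree $k-1$ by $\mathcal O(\ell^k/r)=\mathcal O(\omega)$. We have

$$
\frac{\mu f}N=\int_{\bar t\ge0}\Psi(\bar v,0)\,p(v)\,d\bar v,\qquad
\frac{\mu'f}N=\int_{\bar t\ge\bar g(\bar u)}\Psi(\bar v,\bar G(\bar v))\,p'(v)\,d\bar v .\tag{13}
$$

Here $p'=(q'\circ\Gamma)\sqrt{\det D\Gamma^TD\Gamma}$ with $\Gamma(v)=\Phi^{-1}(v,G(v))$, and $p$ is defined likewise from $q$ with $G=0$. Both are defined on either side of the boundary, take values in $[c,C]$, and have bounded $\mathcal C^{s-1}$ norm.

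*Step 2: rough bounds.* By (12), the set of $\bar v\in[-1,1]^d$ with $\bar t\ge\bar g(\bar u)$ and $\|\bar G(\bar v)\|_\infty\le1$ has measure at least $c$. Lemma A.1(a) bounds the Taylor coefficients of $\bar G$. Hence $\|\bar G\|\le C_1$ on $[-3,3]^d$. Moreover, $\bar g\le1$ on a subset of $[-1,1]^{d-1}$ of measure at least $c$.

The profile $\phi(\bar u/2)\phi(\bar t+2)\phi(\bar z/(2C_1))$ has $\mu f=0$. By (13), the part of $[-1,1]^{d-1}$ where $\bar g\le-3$ therefore has measure at most $CK\omega$. For small $\omega$, we conclude that $|\bar g|\le3$ on a set of measure at least $c/2$. Lemma A.1(a) gives $|\bar g|\le C_2$ on $[-1,1]^{d-1}$. Finally, the bound on the coefficients of $\bar G$ gives $\|\bar G\|\le C_3$ on $[-1,1]^{d-1}\times[-C_2-2,C_2+2]$.

From here on, unnumbered constants may depend on $K$.

*Step 3: tangential displacement.* Choose $\zeta\in\mathcal C_c^\infty((-C_2-2,C_2+2))$ with

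$$
\zeta=1\text{ on }[-C_2,C_2],\qquad\int_0^\infty\bar t^{\,i}\zeta(\bar t)\,d\bar t=0\quad(0\le i<k).
$$

The moments can be adjusted by adding a function supported in $(C_2+1,C_2+2)$. Taylor expansion in $t$ gives $\int_0^\infty\zeta(\bar t)p(u,r\bar t)\,d\bar t=\mathcal O(r^{s-1})=\mathcal O(\omega)$, and likewise for $p'$.

Use the profiles $\bar u^\alpha\phi(\bar u)\zeta(\bar t)\phi(\bar z/(2C_3))$. Since $\zeta=1$ between $0$ and $\bar g$, (13) becomes

$$
\frac{\mu f-\mu'f}N=\int\bar u^\alpha\phi(\bar u)\,\bar g(\bar u)\Big(\int_0^1p'(u,yg(u))\,dy\Big)d\bar u+\mathcal O(\omega).
$$

The inner integral lies in $[c,C]$. By Lemma A.1(b), the Taylor coefficients of $\bar g$ are $\mathcal O(\omega)$. Thus

$$
|g(0)|\le C\delta,\qquad\|Dg(0)\|\le C\delta/\ell .\tag{14}
$$

*Step 4: normal displacement.* Let $I=[(C_2+1)r,(C_2+1)r+\ell]$. For $t_1\in I$, the rectangle $[-\ell,\ell]^{d-1}\times[t_1-r,t_1+r]$ lies in both $\{t\ge0\}$ and $\{t\ge g(u)\}$. Translate the chart to its center. The argument for (12) and the start of Step 2 give $\|G\|\le C_1r$ on this rectangle.

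In the translated chart, the profiles $\bar z_i\bar v^\alpha\phi(\bar v)\phi(\bar z/(2C_1))$ satisfy

$$
\mu f=0,\qquad\mu'f=N\int\bar v^\alpha\phi(\bar v)\,\bar G_i\,p'\,d\bar v .
$$

Lemma A.1(b) gives $\|G\|\le C\omega r=C\delta$ on the rectangle. Varying $t_1$, this bound holds on $[-\ell,\ell]^{d-1}\times I$.

Return to the original chart and apply Lemma A.1(a) to $y\mapsto G(\ell y)$, whose Taylor remainder is $\mathcal O(\ell^k)=\mathcal O(\delta)$ in $\mathcal C^1$. We obtain

$$
\|G\|\le C\delta,\qquad\|DG\|\le C\delta/\ell\qquad\text{for }\|v\|\le C\ell .\tag{15}
$$

*Step 5: conclusion.* The point $x'=\Phi^{-1}(0,g(0),G(0,g(0)))$ lies on $\partial\mathcal M'$, and $\|x-x'\|\le C\delta$. By (14) and (15), the tangent half-spaces at $x$ and $x'$ are images of $\mathbb R^{d-1}\times[0,\infty)$ under linear maps that differ by $\mathcal O(\delta/\ell)$ and have singular values in $[c,C]$. Hence the normals at $x$ and $x'$ differ by $\mathcal O(\delta/\ell)$. Exchanging the two models completes the proof. In particular, if one boundary is nonempty, so is the other. ∎

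**Proof of Lemma 4.3.** Here $\ell=r=h$. As in Step 1 above, the profile $\phi(\bar v,\bar z)$ gives $d_H(\mathcal M,\mathcal M')\le Ch$.

Fix any $x\in\mathcal M$. The affine approximation of its chart shows that, at distances $\mathcal O(\sqrt h)$ from $x$, $\mathcal M$ is within $\mathcal O(h)$ of a half-plane that is tangent to $\mathcal M$ at $x$, and conversely. Choose isometric coordinates in which $x=0$ and this half-plane is some $\mathbb H_0$.

Lemma A.2 applies to both manifolds. It gives $(g,G)$ for $\mathcal M$ and $(g',G')$ for $\mathcal M'$, with $G(0)=0$ and $DG(0)=0$. These functions are $C$-Lipschitz, and both manifolds meet $B(0,Ch)$. So there are $C_4,C_5$ such that

$$
\bar g,\bar g'\le C_4\ \text{ on }[-1,1]^{d-1},\qquad\|\bar G\|,\|\bar G'\|\le C_5\ \text{ on }Q=[-1,1]^{d-1}\times[C_4,C_4+2].
$$

Over $hQ$, both manifolds are therefore complete graphs. The density of $\mu$ in the variable $v$ is $p=q(v,G(v))\mathcal J(v)$, where $\mathcal J=\sqrt{\det(I+DG^TDG)}$. Define $p'$ and $\mathcal J'$ likewise.

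Let $\varphi(\bar v)=\phi(\bar u)\phi(\bar t-C_4-1)$. The profiles $\bar v^\alpha\varphi(\bar v)\phi(\bar z/(2C_5))$ and their products with $\bar z_i$ give

$$
\int\bar v^\alpha\varphi\,(p-p')\,d\bar v=\mathcal O(h^\beta),\qquad
\int\bar v^\alpha\varphi\,(\bar Gp-\bar G'p')\,d\bar v=\mathcal O(h^\beta),\tag{16}
$$

where constants may now depend on $K$. We apply Lemma A.1(b) three times.

First, $p-p'$ has bounded $\mathcal C^{s-1}$ norm and $s-1\le\beta$. The first relation in (16) gives $|p-p'|\le Ch^{s-1}$ on $hQ$.

Second, $\bar Gp-\bar G'p'=(\bar G-\bar G')p+\mathcal O(h^{s-1})$ on $Q$. The Taylor remainder of $\bar G-\bar G'$ is $\mathcal O(h^{k-1})$ in $\mathcal C^1$. The second relation in (16) gives

$$
\|G-G'\|\le Ch^s,\qquad\|DG-DG'\|\le Ch^{s-1}\qquad\text{on }hQ .
$$

Third, $\|DG\|\le Ch$ on $hQ$, so

$$
|\mathcal J-\mathcal J'|\le C(\|DG\|+\|DG'\|)\,\|DG-DG'\|\le C(h^s+h^{2s-2})\le Ch^\beta .
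$$

The last inequality uses $\beta\le k$ and $k\ge2$. Also $|q'(v,G)-q'(v,G')|\le Ch^{s\min\{\beta,1\}}\le Ch^\beta$. Hence, on $hQ$,

$$
p-p'=F\mathcal J+\mathcal O(h^\beta),\qquad F(v)=(q-q')(v,G(v)).
$$

The function $F$ has bounded $\mathcal C^\beta$ norm. For $\|v\|\le Ch$, it is within $\mathcal O(h^\beta)$ of its Taylor polynomial at $0$ of degree $\lceil\beta\rceil-1<k$. The first relation in (16), with weight $\mathcal J$, gives $|q(x)-q'(x)|=|F(0)|\le Ch^\beta$. ∎

**Proof of Theorem 4.1.** The lower bounds are Theorem 3.2. The losses of Algorithm 1 are bounded, and the claimed rates exceed $1/n$. We may therefore assume that $\sigma$ is below a small constant, and ignore events of probability $\mathcal O(1/n)$.

*Bounded dimension.* Suppose first that the data are as in Lemma 4.1, with $0\le\sigma\le\sigma_0$. This covers $m\le L$: extend the charts by the identity on $\mathcal S^\perp$, and extend $q$ to be constant along $\mathcal S^\perp$.

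The parameters (6) satisfy $\omega_j\le1/B$, $\ell_j^k=\omega_jr_j$ and $\sigma_j^2\le\delta_jr_j=\omega_jr_j^2$. The first two terms of (1) give

$$
\omega_j^2\ell_j^{d-1}r_j=\min\Big\{\frac{\delta_j^{(k+d-1)/k}}B,\ \frac{\delta_j^{(3k+d-1)/k}}{\sigma_j^2}\Big\}\ge\lambda .
$$

The third term gives $(\sigma_j^2/\delta_j)^s\le\delta_j$. Since $s>1$, we also have $(B\delta_j)^s\le\delta_j$ for small $\sigma_0$ and large $n$. Thus $r_j^s\le\delta_j$ and $r_j\le\ell_j$. Condition (5) at noise level $\sigma_j$ also holds for $\ell=r=h_j$ and $\omega=h_j^\beta$. Taking $B$ large, then $\sigma_0$ small and $n$ large, ensures the smallness conditions of Lemmas 4.2 and 4.3 for the constant $3K$.

Let $j^*$ be the last level with $\sigma_{j^*}\ge\sigma$. With probability $1-\mathcal O(n^{-2}\log n)$, both conclusions of Lemma 4.1 hold at all levels $j\le j^*$. At each level the test functions are uniformly Lipschitz. So every candidate close enough to $\mu$ passes all these levels, and hence so does the selected candidate $\mu'$. Therefore

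$$
\|\mu-\mu'\|_{\ell_{j^*},r_{j^*}}\le3K\omega_{j^*},\qquad\|\mu-\mu'\|^{\rm rig}_{h_{j^*},h_{j^*}}\le3Kh_{j^*}^\beta .
$$

We have $\sigma_{j^*}\le\max\{2\sigma,1/n\}$, $\delta_*(1/n)\le3\delta_*(0)$ and $h_*(1/n)\le2h_*(0)$. Lemmas 4.2 and 4.3 now bound the three errors by $C\delta_*(\sigma)$, $C\delta_*(\sigma)^{(k-1)/k}$ and $Ch_*(\sigma)^\beta$.

*High dimension.* Let $m>L$. Let the rows of $X$ and $Z$ be the clean points and the noise vectors of the first half. Given $X$, and for unit vectors $e,e'$, the variables $e^TZe'$ and $e^TX^TZe'$ are sub-Gaussian with parameters $\sigma$ and $C\sigma\sqrt n$. A union bound over $1/4$-nets of the spheres gives, with probability at least $1-n^{-2}$,

$$
\|Z\|\le C\sigma\sqrt n,\qquad\|X^TZ\|\le C\sigma\sqrt{n(m+\log n)} .
$$

So the noisy and clean empirical second moment matrices differ in operator norm by at most $C\theta$, where

$$
\theta=\sigma^2+\sigma\sqrt{(m+\log n)/n}\le C\sigma .
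$$

By (B3) and Hoeffding's inequality, with probability $1-Ce^{-cn}$ the clean matrix has range $\mathcal S$ and nonzero eigenvalues at least $3/(4L)$. By Weyl's inequality, $\widehat\Pi$ has rank $D$. The Davis–Kahan theorem [9; 3, Chapter VII] bounds the change in a spectral projector by a constant times the norm of the perturbation divided by the spectral gap. It gives $\|\widehat\Pi-\Pi_{\mathcal S}\|\le C\theta$.

Condition on the first half, and let $A$ be the restriction of $\widehat\Pi$ to $\mathcal S$. Since $\|Ay\|^2=\|y\|^2-\|y-\widehat\Pi y\|^2$, the singular values of $A$ are $1+\mathcal O(\theta^2)$. Hence $A\mathcal M$, with density $q\circ A^{-1}$ times a normalizing constant $1+\mathcal O(\theta^2)$, is a model for the enlarged $L$. The law of $Ax_i$ has density $1+\mathcal O(\sigma^2)$ with respect to its measure. The projected noise $\widehat\Pi\varepsilon_i$ still satisfies (B4). The first part of the proof therefore applies to the second half, at noise level $C\sigma$.

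Passing from $A\mathcal M$ back to $\mathcal M$ moves boundary points and normals by $\mathcal O(\theta)$ and changes density values by $\mathcal O(\theta^2)$. Finally,

$$
\theta\le C\big(\delta_*+\sigma\sqrt{m/n}\big),\qquad\delta_*\le C\delta_*^{(k-1)/k},\qquad\theta^2\le C\sigma^2\le Ch_*^\beta .
$$

This proves the three upper bounds. Corollary 4.1 is the case $k=\beta=s=3$, with $\sigma\sqrt{m/n}\le\sigma$ used for $R_\eta$. ∎
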